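# The distance from a regression model to its reductions.

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression model with $k$ relevant components, which underlies partial least squares and predictor envelopes, is meant as a simplification of a more correct model. We ask how large the error of this simplification can be, measured by Kullback–Leibler divergence. If the covariance matrix of the explanatory variables has condition number at most $\kappa$, the largest divergence, over all numbers of variables, is $(1+o(1))(\log\kappa)^2/(32k)$. The main tool is a sharp form of the Weyl–von Neumann lemma. The bound is attained whenever the regression vector is smoothly spread over the spectrum, and sampling noise is enough to produce such a spread. It follows that when $p/n\to\gamma\in(0,1)$ and the spectrum is regular, AIC and BIC select asymptotically $L\sqrt{n/32}$ and $L\sqrt{n/(16\log n)}$ components, whatever the true number is. Here $L$ is the length of the sample spectrum on the logarithmic scale. The selected maximum likelihood estimator has the same limiting prediction error as ordinary least squares.

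KEYWORDS AND PHRASES: envelope; information criterion; invariant space; Kullback–Leibler divergence; model reduction; partial least squares regression; relevant components; Weyl–von Neumann lemma.

## 1 Introduction.

A regression model with $p$ random explanatory variables,

$$x\sim \mathrm N(0,\Sigma),\qquad y\,|\,x\sim \mathrm N(\beta'x,\sigma^2),\tag{1}$$

often has more parameters than the data can support. Helland (2000) argued that one should then work with two models. The basic model (1) describes reality, while estimation is done in a reduced model, where $\beta$ lies in a $k$-dimensional invariant space of $\Sigma$. This is the population model of partial least squares (Helland, 1990), and it is the predictor envelope model of Cook, Helland and Su (2013) for one response.

Since the reduced model is not supposed to be true, it is natural to ask how false it can be. It imposes $p-k$ restrictions, so one might expect the answer to depend upon $p$. The question matters for inference as well, because the likelihood ratio statistic for the reduced model is $2n$ times the divergence from the fitted basic model to the reduced one.

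Earlier comparisons of the two models concern prediction error; see Helland (2025) for a recent account, and Cook and Forzani (2019) for partial least squares with many variables. Likelihood estimation goes back to Helland (1992), and the dimension is now commonly chosen by AIC or BIC. Zhang and Mai (2018) proved that BIC is consistent for fixed $p$, even without normality. Kwon and Zou (2023) found limiting risks of envelope estimators for $p$ proportional to $n$, but for envelopes in a response space of fixed dimension. The size of the divergence, and the behaviour of the criteria when the space to be reduced grows with $n$, do not seem to have been determined.

We will show that the divergence obeys a law of the form $L^2/(32k)$, where $L$ is the length of the spectrum of $\log\Sigma$. An upper bound of this order is easily found by grouping eigenvalues, as von Neumann (1935) did in another context. The main work lies in the lower bound and in the exact constant, which grouping does not give. The same law holds for the fitted model in high dimension, even when $y$ is pure noise, and it determines what the information criteria do.

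Section 2 expresses the divergence through canonical correlations. Section 3 gives bounds for each $k$, and the constant is found in Section 4. In Section 5 we describe models attaining it, and Section 6 treats estimation and the choice of dimension. Section 7 contains some discussion, and two proofs are placed in appendices.

## 2 The divergence from the reduced model.

Let $\theta=(\Sigma,\beta,\sigma^2)$, with $\Sigma$ positive definite and $\sigma^2>0$. The reduced model $\mathcal M_k$ consists of those $\theta$ for which some matrix $R$ with at most $k$ columns satisfies

**Condition 1:** $\beta\in\mathrm{span}(R)$.

**Condition 2:** $\mathrm{span}(\Sigma R)=\mathrm{span}(R)$.

With KL denoting the Kullback–Leibler divergence for one observation $(x,y)$, put

$$D_k(\theta)=\min_{\theta_0\in\mathcal M_k}\mathrm{KL}(\theta\,\|\,\theta_0).$$

This is nonincreasing in $k$.

We always take the columns of $R$ to be orthonormal, let $(R\ U)$ be an orthogonal matrix, and write $P=RR'$. Let $\rho_i=\tanh r_i$ be the canonical correlations between $R'x$ and $U'x$. At most $k$ of them are nonzero. The mutual information between these two vectors is

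$$J(R)=\tfrac12\log\big(|R'\Sigma R|\,|R'\Sigma^{-1}R|\big)=-\tfrac12\sum_i\log(1-\rho_i^2)=\sum_i\log\cosh r_i .\tag{2}$$

The residual variance of $y$, given $R'x$, is

$$\tilde\sigma^2=\sigma^2+\min_{b\in\mathrm{span}(R)}(\beta-b)'\Sigma(\beta-b).\tag{3}$$

For $n>p$ independent observations, let $\hat\theta=(S,\hat\beta,\hat\sigma^2)$ be the unrestricted maximum likelihood estimate. Thus $S=n^{-1}X'X$, and $\hat\beta$ is the least squares estimate. The following restates the known form of the likelihood (Helland, 1992; Cook et al., 2013).

**Lemma 1.**

*(a) We have*

$$D_k(\theta)=\min_R\{\tfrac12\log(\tilde\sigma^2/\sigma^2)+J(R)\},\tag{4}$$

*where $R$ has at most $k$ columns.*

*(b) The likelihood ratio statistic for $\mathcal M_k$ is $2nD_k(\hat\theta)$. A maximum likelihood estimate $\hat\beta_k$ under $\mathcal M_k$ is found by least squares regression upon $R'x$, where $R$ attains the minimum in (4) for $\hat\theta$.*

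**Proof.**

For given $R$ the two conditions say that $U'x$ is independent of $(R'x,y)$. The closest such distribution is the product of the two marginals. Its divergence is their mutual information, which the chain rule splits as in (4). Part (b) follows since the log likelihood at $\theta_0$ is its maximum minus $n\,\mathrm{KL}(\hat\theta\,\|\,\theta_0)$. ◇

It is convenient to work with $H=\log\Sigma$ and the commutator $[H,P]=HP-PH$. The nonzero singular values of $[H,P]$ are those of $(I-P)HP$, each taken twice. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator (or Euclidean), Frobenius and trace norms. All projections are orthogonal. If a function $w$ has Lipschitz constant $c$, then comparing entries in an eigenbasis of $H$ gives

$$\|[w(H),P]\|_2\le c\,\|[H,P]\|_2 .\tag{5}$$

**Lemma 2.**

*(a) $\sum r_i\ge\frac12\|[H,P]\|_1$ and $\sum r_i^2\ge\frac12\|[H,P]\|_2^2$.*

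*(b) If the eigenvalues of $H$ lie in an interval of length $\ell$, then $\sum\rho_i^2\le\frac12e^{2\ell}\|[H,P]\|_2^2$.*

**Proof.**

(a) For positive definite $A$ and $B$, every unitarily invariant norm of $\log(A^{-1/2}BA^{-1/2})$ is at least that of $\log A-\log B$ (Bhatia, 2003). Take $A=\Sigma$ and $B=T\Sigma T$ with $T=2P-I$. The eigenvalues of $A^{-1}B$ different from 1 are $\{(1+\rho_i)/(1-\rho_i)\}^{\pm1}=e^{\pm2r_i}$. Also, $\log A-\log B=H-THT=2[H,P]T$.

(b) The sum is $\|(R'\Sigma R)^{-1/2}R'\Sigma U(U'\Sigma U)^{-1/2}\|_2^2$, which is at most $\frac12\lambda_{\min}(\Sigma)^{-2}\|[\Sigma,P]\|_2^2$. Now use (5) with $w=\exp$ and $c=\lambda_{\max}(\Sigma)$. ◇

## 3 Bounds which are independent of the number of variables.

Fix $L>0$. Let $\Delta_k$ be the supremum of $D_k(\theta)$ over all $p$, all $\beta$, all $\sigma^2$ and all $\Sigma$ with condition number at most $\kappa=e^L$.

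The lower bounds rest on the following picture. If a vector is spread evenly over the spectrum, then $\exp(itH)$ carries it through a long sequence of orthogonal positions. A space of low dimension which follows the vector must, on average, turn through a right angle for each new position.

**Lemma 3.**

*Let the symmetric matrix $H$ have, possibly among others, orthonormal eigenvectors $f_1,\dots,f_d$ with eigenvalues $h,2h,\dots,dh$, where $h>0$. If $P$ has rank at most $k$ and its range contains $f_1+\dots+f_d$, then*

$$\|[H,P]\|_1\ge h(d-k)/2 .$$

**Proof.**

Put $R_t=\exp(itH)R$, $P_t=R_tR_t^*$ and $B_t=(I-P_t)HR_t$. Then $\|B_t\|_1$ has the constant value $v=\frac12\|[H,P]\|_1$. For a projection $E$ define

$$\Psi(t,E)=\mathrm{tr}\arcsin\sqrt{M_t},\qquad M_t=R_t^*ER_t .$$

We first show that $\Psi$ is Lipschitz in $t$ with constant $v$. Differentiation gives

$$\dot M_t=i[M_t,R'HR]+i(R_t^*EB_t-B_t^*ER_t).$$

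For smooth $\phi$, the commutator does not contribute to $\mathrm{tr}(\phi'(M_t)\dot M_t)$. Since $R_t^*E(I-P_t)ER_t=M_t-M_t^2$, we get

$$\Big|\frac d{dt}\mathrm{tr}\,\phi(M_t)\Big|\le2v\,\|\phi'(M_t)R_t^*E(I-P_t)\|=2v\,\|\phi'(M_t)(M_t-M_t^2)^{1/2}\| .$$

Take $\phi'(u)=\frac12\{u(1-u)+\epsilon\}^{-1/2}$ and let $\epsilon\to0$ to obtain the claim.

Now put $\tau=2\pi/(dh)$. The vectors $u_j=d^{-1/2}\exp(ij\tau H)(f_1+\dots+f_d)$, $j=1,\dots,d$, are orthonormal. Let $E_j$ project upon the first $j$ of them, with $E_0=0$. We have $u_j=R_{j\tau}a$ for a unit vector $a$. At time $j\tau$, replacing $E_{j-1}$ by $E_j$ adds $aa^*$ to a matrix which annihilates $a$. Hence $\Psi(j\tau,E_j)-\Psi(j\tau,E_{j-1})=\pi/2$. Summing over $j$,

$$\frac{d\pi}2=\Psi(d\tau,E_d)+\sum_{j=1}^{d-1}\{\Psi(j\tau,E_j)-\Psi((j+1)\tau,E_j)\}\le\frac{k\pi}2+\frac{2\pi v}h .$$

Thus $v\ge h(d-k)/4$. ◇

**Theorem 1.**

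*For every $k\ge1$,*

$$k\log\cosh\frac L{4k}\ \le\ \Delta_k\ \le\ k\log\cosh\frac L{2k}\ \le\ \frac{L^2}{8k}.$$

**Proof.**

Cover the eigenvalues of $H$ by $k$ disjoint intervals of length $L/k$. Let the columns of $R$ be the nonzero projections of $\beta$ upon the corresponding spectral subspaces, normalized. Then $\tilde\sigma^2=\sigma^2$, and both matrices in (2) are diagonal. By Kantorovich's inequality each column $u$ satisfies $(u'\Sigma u)(u'\Sigma^{-1}u)\le\cosh^2(L/2k)$. This gives the upper bounds.

For the lower bound take $p>k$, $H=\mathrm{diag}(L/p,2L/p,\dots,L)$ and $\beta=(1,\dots,1)'$, and let $\sigma\to0$. The minimizers in (4) satisfy $\tilde\sigma^2\le\sigma^2e^{2\Delta_k}\to0$. By (3), a limit point $R$ satisfies Condition 1, and it has $J(R)\le\Delta_k$. Lemmas 2(a) and 3 give $\sum r_i\ge L(p-k)/(4p)$. Use (2) and the convexity of $\log\cosh$, and let $p\to\infty$. ◇

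**Remark.**

It is known from operator theory that trace norms of commutators measure the length of an absolutely continuous spectrum (Voiculescu, 1979). The factor $1/4$ in the bound for $v$ also has a counterpart for tridiagonal matrices (Deift and Simon, 1983; Poltoratski and Remling, 2009). Lemma 3 gives this factor for arbitrary projections in finite dimension.

## 4 The exact constant.

For large $k$ the two sides of Theorem 1 differ by a factor 4. We will show that the lower bound is the correct one. This requires a construction which works for every spectrum and every $\beta$. It is simplest for unitary matrices and complex projections.

**Theorem 2.**

*For every unitary matrix $W$, every vector $b$ and every $k\ge1$ there is a projection $P$ of rank at most $k$ such that*

$$Pb=b,\qquad\|[W,P]\|_2^2\le\frac{\pi^2}{2k}.$$

The proof is given in Appendix 1. When the vectors $W^jb$, $|j|\le k$, are orthonormal, one can use the span of

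$$\cos(j\pi/2k)\,W^jb+\sin(j\pi/2k)\,W^{j-k}b,\qquad0\le j<k.$$

This is the gradual exchange of Berg (1975). The point of Theorem 2 is that the bound survives arbitrary dependence among these vectors.

**Theorem 3.**

*There are numbers $\epsilon_k\to0$ with the following property. If $H$ is real and symmetric, with eigenvalues in an interval of length $\ell$, and $b$ is real, then some real projection $P$ of rank at most $k$ satisfies*

$$Pb=b,\qquad\|[H,P]\|_2^2\le(1+\epsilon_k)\frac{\ell^2}{8k}.$$

**Proof.**

Restrict $H$ to the smallest invariant space containing $b$. We may then assume that $H$ is diagonal with distinct eigenvalues, and that no coordinate of $b$ vanishes. We may also assume that the dimension exceeds $k$.

Fix $0<\eta<1$, rescale so that $\ell=2\pi-\eta$, and put $W=\exp(iH)$. Choose $N\ge2$, depending only upon $\eta$, such that

$$|u|\,\Big|\frac1N\sum_{j=0}^{N-1}e^{iju}\Big|\le(1+\eta)\,|e^{iu}-1|\qquad\text{for }|u|\le2\pi-\eta .\tag{6}$$

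This is possible, since (6) holds near zero for all $N$, while the average tends uniformly to zero on the rest of the range. Let $k>N$.

(i) Put $F_j=\mathrm{span}(b,Wb,\dots,W^{j-1}b)$. As $WF_{N-1}\subset F_N$, there is a unitary $T$ which agrees with $W$ on $F_{N-1}$ and is the identity on $F_N^\perp$. Then $T^*W$ is the identity on $F_{N-1}$. Apply Theorem 2 to its restriction to $F_{N-1}^\perp$, with rank $k-N+1$ and a nonzero vector in $F_N\cap F_{N-1}^\perp$. Adding the projection upon $F_{N-1}$, we get a projection $Q$ of rank at most $k$ whose range contains $F_N$. It commutes with $T$, so

$$\|[W,Q]\|_2^2=\|[T^*W,Q]\|_2^2\le\frac{\pi^2}{2(k-N)} .$$

(ii) Let $\bar Q$ be the average of $Q_j=W^{-j}QW^j$, $0\le j<N$. Then $\bar Qb=b$. Comparing entries by means of (6) gives $\|[H,\bar Q]\|_2\le(1+\eta)\|[W,Q]\|_2$. Furthermore,

$$\mathrm{tr}(\bar Q-\bar Q^2)=\frac1{2N^2}\sum_{j,l}\|Q_j-Q_l\|_2^2\le\frac{N^2}2\|[W,Q]\|_2^2 .$$

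Let $P$ project upon the eigenvectors of $\bar Q$ with eigenvalue above $1/2$. Then $Pb=b$ and $\|P-\bar Q\|_1\le2\,\mathrm{tr}(\bar Q-\bar Q^2)=O(1/k)$, with a constant depending only upon $\eta$. For large $k$, therefore, $P$ has the same rank as $Q$, and

$$\|[H,P]\|_2\le\frac{(1+\eta)\pi}{\sqrt{2(k-N)}}+O(1/k).$$

Since $\eta$ is arbitrary, this proves the theorem for complex projections.

(iii) Let $P$ minimize $\|[H,P]\|_2$ among complex projections of rank at most $k$ with $Pb=b$. For any projection, $\|[H,P]\|_2$ is the Frobenius distance from $H$ to the matrices commuting with $P$. It is attained at $H_0=PHP+(I-P)H(I-P)$. Hence, for every unitary $T$ fixing $b$,

$$\|H-TH_0T^*\|_2\ge\|[H,TPT^*]\|_2\ge\|H-H_0\|_2 .$$

Differentiating at $T=I$ shows that the compression of the skew-Hermitian matrix $[H,H_0]$ to $b^\perp$ vanishes. Thus $[H,H_0]=gb^*-bg^*$ for some vector $g$. The diagonal entries of this equation show that $g$ is real, and the other entries then show that $H_0$ is real.

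Let $P_0$ project upon the span of $b,H_0b,H_0^2b,\dots$. It is real, its range lies in that of $P$, and it commutes with $H_0$. Therefore $\|[H,P_0]\|_2\le\|H-H_0\|_2=\|[H,P]\|_2$. ◇

**Theorem 4.**

*(a) Let $\mathcal E$ be a finite union of compact intervals, of total length $L>0$. As $k\to\infty$,*

$$D_k(\theta)\le(1+o(1))\frac{L^2}{32k},$$

*uniformly over all $p$ and all $\theta$ such that the eigenvalues of $\log\Sigma$ lie in $\mathcal E$. The bound is achieved by an $R$ which satisfies Condition 1 exactly.*

*(b) $\displaystyle\lim_{k\to\infty}k\Delta_k=(\log\kappa)^2/32$.*

**Proof.**

Cover $\mathcal E$ by $M$ disjoint intervals of a small length $\ell$, in such a way that $M\ell\to L$ as $\ell\to0$. In each of the $M$ spectral subspaces apply Theorem 3, with rank $\lfloor k/M\rfloor$, to the component of $\beta$. Let $R$ span the sum of the resulting spaces. Then $\tilde\sigma^2=\sigma^2$. Lemma 2(b), used in each subspace, gives

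$$\sum\rho_i^2\le(1+o(1))\,e^{2\ell}\frac{(M\ell)^2}{16k}.$$

Since $J(R)\le-\frac12\log(1-\sum\rho_i^2)$, part (a) follows by letting first $k\to\infty$ and then $\ell\to0$. Together with Theorem 1 it gives (b). ◇

In particular, the constants $\pi^2/2$ and $1/8$ in Theorems 2 and 3 cannot be lowered. A smaller constant would carry through the proofs above and contradict Theorem 1.

## 5 Models for which the bound is attained.

Consider a sequence of models $\theta_n$ and dimensions $k_n\to\infty$. Assume that the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, and that $\|\beta\|$ and $\sigma^2$ are bounded. The distribution of $\beta$ over the spectrum is described by the measure $\mu_n(A)=\|1_A(H)\beta\|^2$. Let $\mathcal E$ again be a finite union of compact intervals, of total length $L>0$. It need not contain all the eigenvalues of $H$.

**Condition 3:** There are $h_n>0$ with $h_nk_n\to0$, and a positive continuous function $g$ on $\mathcal E$, such that $\mu_n(A)/h_n-g(jh_n)\to0$, uniformly over the intervals $A=[jh_n,(j+1)h_n)$ contained in $\mathcal E$.

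**Theorem 5.**

*Assume Condition 3.*

*(a) $\liminf k_nD_{k_n}(\theta_n)\ge L^2/32$. If all eigenvalues of $H$ lie in $\mathcal E$, then $k_nD_{k_n}(\theta_n)\to L^2/32$.*

*(b) If $\mathcal E$ is a single interval and $R$ spans the partial least squares space $\mathrm{span}(\Sigma\beta,\dots,\Sigma^{k_n}\beta)$, then $\liminf J(R)\ge\log\cosh(L/4)$.*

**Proof.**

We drop the index $n$. In (a), let $R$ be a minimizer in (4). In both cases,

$$\|(I-P)w(H)\beta\|\to0\quad\text{for every Lipschitz function }w.\tag{7}$$

In (b) this follows by polynomial approximation of $w(\log\lambda)/\lambda$. In (a), Theorem 1 gives $D_k\to0$. Then $\|(I-P)\beta\|\to0$ by (3), and $\|[w(H),P]\|_2\to0$ by (2), Lemma 2(a) and (5). These two facts give (7).

Let $A_1<\dots<A_d$ be the intervals of Condition 3, so that $dh\to L$. Put $f_j=1_{A_j}(H)\beta/\mu(A_j)^{1/2}$ and $f=h^{1/2}\sum f_j$, so that $\|f\|^2\to L$. For Lipschitz $w$ with support in the interior of $\mathcal E$, Condition 3 gives

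$$\|f-w(H)\beta\|^2\to\int_{\mathcal E}(1-w\sqrt g)^2 .$$

The right side can be made arbitrarily small, so $\|(I-P)f\|\to0$ by (7). Replace $Pf$ by $f$ in an orthogonal basis for the range of $P$. This gives a projection $\tilde P$ of the same rank, with $\tilde Pf=f$ and $\|P-\tilde P\|_1\to0$.

In (a), let $\psi(u)$ be the length of $(-\infty,u]\cap\bigcup A_j$. In (b), let $\psi(u)=u-\inf A_1$. Let $\tilde\psi$ equal $jh$ on $A_j$ and $\psi$ elsewhere, so that $|\psi-\tilde\psi|\le h$. Lemma 3 applies to $\tilde\psi(H)$ and $\tilde P$, and hence

$$\|[\psi(H),P]\|_1\ge\frac{h(d-k)}2-2hk-2\|\psi(H)\|\,\|P-\tilde P\|_1=\frac L2-o(1).\tag{8}$$

In (a), the commutator in (8) has rank at most $2k$, and $\psi$ has Lipschitz constant 1. By Schwarz' inequality and (5), $\|[H,P]\|_2^2\ge(L^2-o(1))/(8k)$. Since $\max r_i\to0$, formula (2) and Lemma 2(a) give

$$D_k\ge J(R)=(\tfrac12+o(1))\sum r_i^2\ge\frac{L^2-o(1)}{32k}.$$

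The second statement in (a) follows from Theorem 4(a).

In (b), the matrix $U'\Sigma R$ has rank at most one, so at most one $r_i$ is nonzero. By (8) and Lemma 2(a) it is at least $L/4-o(1)$. ◇

**Remarks.**

1. The function $g$ does not enter the limit. What counts is where on the spectrum $\beta$ has weight, and not how much weight it has there.

2. With $L=\log\kappa$, the usual bound for conjugate gradients gives $\tilde\sigma^2-\sigma^2\le4\,\beta'\Sigma\beta\,\tanh^{2k}(L/4)$ for the partial least squares space. So this space satisfies Condition 1 up to a geometrically small error, yet by (b) it does not approach Condition 2. It concentrates the unavoidable total $\sum r_i\ge L/4-o(1)$ in one canonical correlation, while the likelihood prefers to spread it over many.

## 6 Maximum likelihood and the choice of dimension.

The bounds hold for all parameter values, and hence for $\hat\theta$.

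**Corollary 1.**

*Let $\hat L$ be the logarithm of the condition number of $S$. For every data set with $S$ invertible and $\hat\sigma^2>0$, and every $k\ge1$,*

$$(\hat\beta_k-\hat\beta)'S(\hat\beta_k-\hat\beta)\le\hat\sigma^2\big(e^{\hat L^2/(4k)}-1\big).$$

This follows from (3), Lemma 1 and Theorem 1.

Now let $p/n\to\gamma\in(0,1)$. Let $\sigma^2$ be fixed, $\|\beta\|$ bounded, and the eigenvalues $\lambda_1,\dots,\lambda_p$ of $\Sigma$ bounded away from $0$ and $\infty$. Nothing else is assumed about the nonrandom vector $\beta$. For $\mathrm{Im}\,z>0$, let $m=m(z)$ be the solution with positive imaginary part of the Marchenko–Pastur equation

$$z=-\frac1m+\frac1n\sum_{i=1}^p\frac{\lambda_i}{1+m\lambda_i}.\tag{9}$$

It is the Stieltjes transform of a measure whose support in $(0,\infty)$ is a finite union of intervals. Let $\mathcal E_n$ be the image of this union under the logarithm, and let $L_n$ be its length. We use a standard regularity assumption.

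**Condition 4:** All edges and all bulk components of this measure are regular in the sense of Knowles and Yin (2017, Definition 2.7), with constants independent of $n$.

Thus the endpoints $a$ of the intervals are bounded away from zero and from each other, and the numbers $|m(a)+1/\lambda_i|$ are bounded away from zero. Inside the intervals, at any fixed distance from the endpoints, the density is bounded below. The condition holds for $\Sigma=I$; their Examples 2.8 and 2.9 give discrete and continuous spectra satisfying it. It implies that $L_n$ is bounded away from $0$ and $\infty$.

The model $\mathcal M_k$ has $p(p+1)/2+k+1$ parameters. An information criterion therefore selects a minimizer $\hat k$ of

$$C(k)=2nD_k(\hat\theta)+a_nk,\qquad0\le k\le p,$$

where $a_n=2$ for AIC and $a_n=\log n$ for BIC.

**Theorem 6.**

*Under these assumptions the following limits hold in probability.*

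*(a) If $k_n\to\infty$ and $k_n\le n^{1-\epsilon}$ for some $\epsilon>0$, then the likelihood ratio statistic for $\mathcal M_{k_n}$, divided by $nL_n^2/(16k_n)$, tends to 1.*

*(b) If $a_n$ is bounded away from zero and $a_n/n\to0$, then*

$$\hat k\Big/\Big(\frac{L_n}4\sqrt{\frac n{a_n}}\Big)\to1 .$$

*(c) For this $\hat k$, the prediction error of $\hat\beta_{\hat k}$, given the data, satisfies*

$$\sigma^2+(\hat\beta_{\hat k}-\beta)'\Sigma(\hat\beta_{\hat k}-\beta)\to\frac{\sigma^2}{1-\gamma}.$$

*This is also the limit for ordinary least squares.*

**Proof.**

(a) It suffices to show that every subsequence has a further subsequence along which the limit holds almost surely. By Condition 4 we may assume that the endpoints of $\mathcal E_n$ converge to those of a set $\mathcal E$ of length $L$.

Appendix 2 shows that, along a further subsequence, the following holds almost surely for each small rational $\delta>0$. The eigenvalues of $\log S$ eventually lie within distance $\delta$ of $\mathcal E$. Moreover, $\hat\theta$ satisfies the assumptions of Section 5, including Condition 3, on the set obtained by shortening each interval of $\mathcal E$ by $\delta$ at both ends. Apply Theorems 4(a) and 5(a), and let $\delta\to0$. This gives $k_nD_{k_n}(\hat\theta)\to L^2/32$.

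(b) Put $k^*=(L_n/4)\sqrt{n/a_n}$. By (a), for each $t>0$,

$$C(\lceil tk^*\rceil)/(a_nk^*)\to t+1/t .$$

As $D_k$ is monotone, the convergence is uniform for $1/3\le t\le3$. For $k\ge3k^*$ the penalty alone gives $C(k)\ge3a_nk^*$. For $k\le k^*/3$, monotonicity gives $C(k)\ge(3-o_P(1))a_nk^*$. Since $t+1/t$ has its unique minimum 2 at $t=1$, the result follows.

(c) We have $\hat k\to\infty$, while $\hat L$, $\hat\sigma^2$ and $\|S^{-1}\|$ are bounded in probability. Corollary 1 gives $\|\hat\beta_{\hat k}-\hat\beta\|\to0$. Finally, $(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)$ is distributed as $\sigma^2\chi^2_p/\chi^2_{n-p+1}$ with independent chi-squares, and so tends to $\sigma^2\gamma/(1-\gamma)$. ◇

As an example, take $\Sigma=I$. Then every $\beta$ has at most one relevant component, so the reduced model is exactly true with $k=1$. Here $L_n\to4\,\mathrm{artanh}\sqrt\gamma$, and

$$\hat k_{\rm AIC}\sim\mathrm{artanh}(\sqrt\gamma)\sqrt{n/2},\qquad\hat k_{\rm BIC}\sim\mathrm{artanh}(\sqrt\gamma)\sqrt{n/\log n}.$$

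The same holds when $\beta=0$, so that $y$ is independent of $x$.

## 7 Discussion.

Theorem 4 supports the use of the reduced model as an approximation. To come within divergence $\epsilon$ of an arbitrary basic model, about $(\log\kappa)^2/(32\epsilon)$ components suffice when $\epsilon$ is small, however large $p$ is. Neither $\beta$ nor $\sigma^2$ has to be changed. In general, fewer components will not do.

The same flexibility is a difficulty for the likelihood. For a fixed $R$ satisfying Condition 1, Helland (2000) showed that the expected prediction error is $\sigma^2(n-1)/(n-k-1)$. This tends to $\sigma^2$ for all the dimensions in Theorem 6. When $R$ is fitted by maximum likelihood, the whole gain over least squares is lost. Thus the overfitting he warned against does occur, and the consistency of BIC does not extend from fixed $p$ to $p$ proportional to $n$. By Theorem 6(b), a heavier linear penalty does not help as long as $a_n=o(n)$.

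Some limitations should be noted. The results concern the global maximum of the likelihood, which a numerical algorithm need not find. They say nothing against the partial least squares predictor or against cross-validation. We have not determined $\Delta_k$ exactly for each $k$, nor the rate of convergence in Theorem 6. Finally, step (iii) in the proof of Theorem 3 uses that there is a single vector $b$, so the constant for several response variables is left open.

## Appendix 1. Proof of Theorem 2.

We may assume that $\|b\|=1$. We may also assume that $b,Wb,\dots,W^{k-1}b$ are linearly independent, since otherwise their span is invariant. Let $\Phi$ be the $p\times k$ matrix obtained from them by Gram–Schmidt orthonormalization, and let $\Pi_j$ project upon its first $j$ columns. Then

$$W\Pi_{j-1}W^*\le\Pi_j.\tag{10}$$

We first solve a version of the problem for contractions. The solution is then written as the mean of a holomorphic family, whose boundary values give projections.

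*(i) A path of contractions.* Fix $0<s<1$. Put $c_j=\cos\{(j-1)\pi/2k\}$ for $j=1,\dots,k+1$. For $j\le k$, let $\alpha_j(t)$ run linearly from $\arccos(s^2c_{j+1})$ at $t=0$ to $\arccos(sc_j)$ at $t=1$. These angles lie in $(0,\pi/2]$, and the speeds $\omega_j=-\dot\alpha_j$ tend to $\pi/2k$ as $s\to1$. Define

$$C_t=\Phi\,\mathrm{diag}(\cos\alpha_j(t)),\qquad G_t=\Phi\,\mathrm{diag}(\omega_j/\sin\alpha_j(t)).$$

Then $\|G_t\|_2^2-\|C_t^*G_t\|_2^2=\sum\omega_j^2$ and $\|C_1^*b\|=s$. With $\delta_j=c_j^2-c_{j+1}^2\ge0$, (10) gives

$$WC_0C_0^*W^*=s^4\sum_{j=2}^k\delta_jW\Pi_{j-1}W^*\le s^4\sum_{j=1}^k\delta_j\Pi_j=s^2C_1C_1^* .$$

Consequently $WC_0=C_1\Theta_0$ for a $k\times k$ matrix with $\|\Theta_0\|\le s$. In a singular value decomposition of $\Theta_0$, replace each singular value $u$ by $(u+\zeta)/(1+u\zeta)$. This defines a holomorphic function $\Theta(\zeta)$ with $\Theta(0)=\Theta_0$. Its norm is below 1 for $|\zeta|<1$, and it is unitary for $|\zeta|=1$.

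*(ii) A flow.* The path $C_t$ solves the Riccati equation

$$\dot Z=G_t-ZG_t^*Z.\tag{11}$$

For any solution, $K=I-Z^*Z$ satisfies $\dot K=-(G_t^*Z)^*K-K(G_t^*Z)$, so $K_t$ is congruent to $K_0$. Solutions starting in the closed unit ball of the operator norm therefore exist on $[0,1]$ and stay in that ball. The flow also preserves the open ball, and it preserves orthonormality of the columns. Write $Z_t=\mathcal G_t(Z_0)$. The maps $\mathcal G_t$ are continuous on the closed ball and holomorphic in its interior.

*(iii) A fixed point.* A holomorphic map of a bounded domain into a compact subset of itself has a unique fixed point, to which all iterates converge (Earle and Hamilton, 1970). For $|\zeta|<1$ this applies to

$$V\mapsto\mathcal G_1(W^*V\Theta(\zeta))$$

on the open ball. The fixed point $V(\zeta)$ is holomorphic in $\zeta$, being a bounded limit of holomorphic iterates. By uniqueness, $V(0)=C_1$.

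Put $Z_t(\zeta)=\mathcal G_t(W^*V(\zeta)\Theta(\zeta))$. These functions are bounded and holomorphic, and $Z_t(0)=C_t$. By Fatou's theorem $V$ has radial limits almost everywhere on the unit circle. At such points $Z_t$ solves (11), and

$$Z_0=W^*Z_1\Theta\quad\text{with }\Theta\text{ unitary}.\tag{12}$$

Let E denote the mean over the circle. Then $\mathrm EZ_t=C_t$, so Jensen's inequality gives

$$\mathrm E\big(\|G_t\|_2^2-\|Z_t^*G_t\|_2^2\big)\le\sum\omega_j^2,\qquad\mathrm E\big(1-\|Z_1^*b\|^2\big)\le1-s^2.\tag{13}$$

*(iv) Projections in a larger space.* Fix a boundary point at which (12) holds. Append $k$ rows $Y_0$ to $Z_0$ so that the columns become orthonormal, and append $k$ zero rows to $G_t$ and to $b$. Solve (11) in the larger space. The upper block of the solution is still $Z_t$. Call the lower block $Y_t$, and let $P_t$ project upon the columns of the solution.

By (12), $Y_0^*Y_0=(Y_1\Theta)^*(Y_1\Theta)$. Hence $Y_0=W_+^*Y_1\Theta$ for a unitary $W_+$. With $\hat W=W\oplus W_+$ we get $P_0=\hat W^*P_1\hat W$. Equation (11) gives

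$$\|\dot P_t\|_2^2=2\|(I-P_t)G_t\|_2^2=2\big(\|G_t\|_2^2-\|Z_t^*G_t\|_2^2\big).$$

Also, $\|[\hat W,P_1]\|_2^2=\|P_1-P_0\|_2^2\le\int_0^1\|\dot P_t\|_2^2\,dt$, and $\|(I-P_1)b\|^2=1-\|Z_1^*b\|^2$. By (13) the boundary point can be chosen so that

$$\|[\hat W,P_1]\|_2^2+\frac{\|(I-P_1)b\|^2}{\sqrt{1-s^2}}\le2\sum\omega_j^2+\sqrt{1-s^2}.$$

Let $s\to1$ and use compactness. We obtain a unitary $\hat W=W\oplus W_+$ and a projection $P$ of rank $k$ on $\mathbb C^{p+k}$, with $Pb=b$ and $\|[\hat W,P]\|_2^2\le\pi^2/2k$.

*(v) Removal of the extra coordinates.* Diagonalize $W$ and $W_+$ separately, so that $\hat W=\mathrm{diag}(w_i)$. Write $P=ZZ^*$, where $Z$ has orthonormal columns. Draw a set $A$ of $\mathrm{rank}(P)$ rows, with probability equal to the squared modulus of the corresponding minor of $Z$. This is the determinantal measure of the range of $P$ (Lyons, 2003). It satisfies $\Pr(i\in A)=P_{ii}$ and $\Pr(i,j\in A)=P_{ii}P_{jj}-|P_{ij}|^2$ for $i\ne j$. Therefore

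$$\|[\hat W,P]\|_2^2=\sum_{i,j}|w_i-w_j|^2|P_{ij}|^2=2\,\mathrm{Var}\Big(\sum_{i\in A}w_i\Big).\tag{14}$$

Let $a$ be one of the extra coordinates. Given $a\notin A$, the set $A$ has the determinantal measure of the space obtained by deleting coordinate $a$ from all vectors in the range. Given $a\in A$, the set $A\setminus\{a\}$ has the measure of the space of those vectors in the range which vanish at $a$. Both facts follow from the definition, on choosing $Z$ with at most one nonzero entry in row $a$.

Since $b_a=0$, both spaces contain $b$. A variance is at least the mean of the conditional variances. Hence one of the two events has positive probability and gives a value of (14) which is no larger than before. This removes the coordinate $a$. Repeating the step $k$ times proves the theorem. ◇

## Appendix 2. Condition 3 for the fitted model.

We use two results of Knowles and Yin (2017, Section 3.2), both valid under Condition 4. The first follows from eigenvalue rigidity: the largest distance from an eigenvalue of $\log S$ to $\mathcal E_n$ tends to zero in probability.

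The second is the anisotropic local law. Fix $c,K>0$. For large $n$ and any nonrandom unit vector $v$, with probability at least $1-n^{-K}$,

$$\big|v'(S-zI)^{-1}v+z^{-1}v'(I+m(z)\Sigma)^{-1}v\big|\le n^c(n\,\mathrm{Im}\,z)^{-1/2}\tag{15}$$

for $c\le\mathrm{Re}\,z\le1/c$ and $n^{-1+c}\le\mathrm{Im}\,z\le1$. A grid argument makes the statement simultaneous in $z$. We apply it to the $p$ coordinate vectors and, if $\beta\ne0$, to $\beta/\|\beta\|$.

Let $\log\mathrm{Re}\,z$ stay in a compact subset of the interior of $\mathcal E$, and let $0<\mathrm{Im}\,z\le1$. By Condition 4, $\mathrm{Im}\,m$ is bounded below there. Put $u_i=m\lambda_i/(1+m\lambda_i)$. The imaginary part of (9) gives $n^{-1}\sum|u_i|^2\le1$. Thus $|zm|=|1-n^{-1}\sum u_i|\le2$, so $m$ is bounded. Also,

$$\Big|m^2\frac{dz}{dm}\Big|=\Big|1-\frac1n\sum u_i^2\Big|\ge\frac2n\sum(\mathrm{Im}\,u_i)^2,$$

which is bounded below. Hence $m$ is Lipschitz up to the real axis, uniformly in $n$. On the corresponding real set, the functions

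$$q_v(\lambda)=\frac{\mathrm{Im}\,m(\lambda)}{\pi\lambda}\;v'\Sigma\,|I+m(\lambda)\Sigma|^{-2}v$$

are therefore uniformly Lipschitz and bounded away from $0$ and $\infty$, for unit vectors $v$.

With $\epsilon$ as in Theorem 6(a), take $h=n^{-1+\epsilon/2}$ and $\eta=n^{-1+\epsilon/4}$. Then $hk_n\to0$. Let $\nu_v(A)=\|1_A(S)v\|^2$. The imaginary part of (15), with $c$ small, says that $\nu_v$ smoothed by the Cauchy kernel of width $\eta$ has density $q_v+o(1)$, uniformly on this set.

In particular, intervals of length $\eta$ there have mass $O(\eta)$. Smoothing changes the indicator of an interval $A$ by $O(\min\{1,\eta/\mathrm{dist}(\lambda,\partial A)\})$ at the point $\lambda$. It therefore changes $\nu_v(A)$ by $O(\eta\log n)=o(h)$. For intervals of length of order $h$ we conclude that

$$\nu_v(A)=\int_Aq_v+o(h),\tag{16}$$

uniformly in $A$ and in the chosen vectors $v$.

Now $\hat\beta=\beta+\sigma(nS)^{-1/2}\xi$, where $\xi$ is standard normal and independent of $S$. Let $\Pi$ be the spectral projection of $\log S$ for one of the intervals $[jh,(j+1)h)$, and put $\lambda=e^{jh}$. Let $\bar q$ be the average of $q_v$ over the coordinate vectors, and define $q_\beta$ by the same formula as $q_v$. By (16),

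$$\mathrm E\big(\|\Pi\hat\beta\|^2\,\big|\,S\big)=\|\Pi\beta\|^2+\frac{\sigma^2}n\mathrm{tr}(\Pi S^{-1})=h\Big\{\lambda q_\beta(\lambda)+\sigma^2\frac pn\,\bar q(\lambda)+o(1)\Big\}.\tag{17}$$

The norm $\|\Pi\hat\beta\|$ is a Lipschitz function of $\xi$ with constant $O(n^{-1/2})$. By Gaussian concentration it lies within $n^{-1/2}\log n=o(h^{1/2})$ of the square root of (17), for all the intervals at once, with probability tending to one.

The function $\lambda q_\beta+\sigma^2(p/n)\bar q$ is uniformly Lipschitz and bounded. Its second term keeps it away from zero, whatever $\beta$ is. Along a subsequence it converges uniformly to a positive continuous function. Passing to a further subsequence turns convergence in probability into almost sure convergence, and this gives Condition 3. A diagonal argument covers all rational $\delta$. Finally, $\hat\sigma^2\to(1-\gamma)\sigma^2$ and $\|\xi\|^2/n\to\gamma$, so $\hat\sigma^2$ and $\|\hat\beta\|$ are bounded, as required in Section 5.
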